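\documentclass{article}
\usepackage[]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\p}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\e}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator*{\sargmax}{sargmax}
\DeclareMathOperator*{\largmax}{largmax}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]

\begin{document}
\title{\textsc{A Sharp Anti-Concentration Inequality for the Smallest Argmax Functional}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for every time horizon and every interval, the largest possible probability that the smallest maximizer of a random walk or of a L\'evy process falls in that interval. No assumption is made on the law of the increments. For example, the maximizer lies in the middle third of $[0,T]$ with probability at most $1/4$, and its density at $t$ is at most $1/(e\min\{t,T-t\})$. Both bounds are attained. The results are applied to change-point estimators, to small perturbations of processes with an interval of maximizers, and to persistence probabilities and occupation times.
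\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}
Change-point estimators are usually computed by maximizing a piecewise constant criterion. In a neighborhood of the true parameter this criterion behaves like a two-sided compound Poisson process, which attains its maximum on a whole interval. General argmax theorems, such as those of \cite{fe04} and \cite{fr25}, then confine the estimator to this interval in the limit, but do not say where in the interval it lies. \cite{ss11} proved that the smallest maximizer converges to the left endpoint if the jump times of the criterion converge as well. They also showed, in their Section 4, that without this condition a uniformly small perturbation can steer the smallest maximizer to a chosen point in the interior.

Their perturbation is a bump placed at the desired location. The criteria of change-point analysis are built from i.i.d.\ terms, and so have independent and stationary increments on each side of the true parameter. This raises the following question. \emph{How accurately can the smallest maximizer be steered if one may only choose the law of the increments?} In other words, given an interval, what is the largest probability with which the smallest maximizer of a random walk, a compound Poisson process or a general L\'evy process can fall in it?

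The purpose of this paper is to answer this question exactly. For $0<s<1$ and $0<a<b<T$ let
\begin{equation}\label{ePhi}
\Phi(s):=\max_{0\leq y\leq 1}\{y^s-y\}=(1-s)\,s^{s/(1-s)},\qquad
B_T(a,b):=\Phi\left(\frac{a}{b}\land\frac{T-b}{T-a}\right).
\end{equation}
We show that the smallest maximizer $\sigma_T$ of any L\'evy process on $[0,T]$ satisfies
\begin{equation}\label{emain}
\p{a\leq\sigma_T\leq b}\leq B_T(a,b),
\end{equation}
and that for each $a$, $b$ and $T$ some L\'evy process gives equality. Thus no L\'evy process has its smallest maximizer in the middle third of $[0,T]$ with probability greater than $\Phi(1/2)=1/4$, or in the middle fifth with probability greater than $\Phi(2/3)=4/27$. Shrinking the interval gives the sharp bound
\begin{equation}\label{edens}
f(t)\leq\frac{1}{e\,\min\{t,T-t\}}
\end{equation}
for the density $f$ of $\sigma_T$ on $(0,T)$. The extremal laws are truncated exponential laws and their mirror images. In particular, even for a centrally placed target, it is better to use a very asymmetric process than a symmetric one.

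The closest earlier work is that of \cite{sash13}. They proved that $f(t)\leq 1/\min\{t,T-t\}$ for the smallest maximizer of a stationary process, and that this is optimal in that class. \cite{sh16a} extended the bound to processes with stationary increments. To our knowledge this has been the best bound available for general L\'evy processes, and (\ref{edens}) shows that independence improves it by exactly the factor $e$. Better bounds under the additional assumption of self-similarity are given in \cite{sh16b}. For an individual process, the law of the time of the maximum is described by fluctuation theory; see \cite{sa53}, Chapter XII of \cite{feller} and \cite{ch13}. These descriptions involve Wiener--Hopf factors, which are rarely explicit. One special case of our inequality, with an infinite horizon and $b/a$ an integer, follows from a result of \cite{br90}; see the remark after Theorem \ref{t2}. Extremal problems for persistence probabilities under a symmetry assumption are studied in \cite{iy26}.

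Our starting point is the classical product formula for the law of the smallest maximizer of a random walk. It expresses the probability of an interval as the expectation of a function of two independent ladder epochs. We bound this function pointwise by a sum of two terms that depend on a parameter $x\in(0,1)$. The expectation of one term is $x^a-x^b$ for every walk. The other term is a product, and $x$ can be chosen so that its expectation vanishes.

Section \ref{s2} collects the basic properties of the smallest argmax and proves the pointwise inequality. Section \ref{s3} contains the main theorems. In Section \ref{s4} we show by examples that their hypotheses are needed. Section \ref{s5} gives applications. There we return to the perturbation problem above, and also show that when the maximizing interval is that of a compound Poisson process, Brownian noise brings the maximizer closest to the midpoint in relative mean square.

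\section{The smallest argmax of random walks and L\'evy processes}\label{s2}
\subsection{Definitions and basic properties}\label{s2s1}
For a c\`adl\`ag function $\psi$ on a closed interval write $\psi^*(t):=\psi(t)\lor\psi(t-)$, with $\psi^*=\psi$ at the left endpoint. This function is upper semicontinuous and has the same supremum as $\psi$. We use the one-dimensional case of the definition in \cite{ss11}.

\begin{defn}[Smallest and Largest Argmax]
A point $t$ is a maximizer of $\psi$ if $\psi^*(t)=\sup\psi$. The smallest and the largest maximizers are denoted by $\sargmax\psi$ and $\largmax\psi$.
\end{defn}

On a compact interval both exist. For a L\'evy process $X$ we write $\sigma_T:=\sargmax_{[0,T]}X$. We also allow $T=\infty$, and put $\sigma_\infty:=\infty$ if there is no maximizer. A random walk is a sequence $S_0=0,S_1,S_2,\ldots$ with i.i.d.\ real increments, and we write
\[ \tau_n:=\min\Big\{0\leq j\leq n:\ S_j=\max_{0\leq i\leq n}S_i\Big\},\qquad A_n:=\#\{1\leq j\leq n:\ S_j>0\}. \]
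By a theorem of \cite{sa53}, $\tau_n$ and $A_n$ have the same law for every random walk (see Section XII.8 of \cite{feller}).

The sargmax functional is not continuous, so the passage from discrete to continuous time needs some care. Subtracting a small drift takes care of this.

\begin{lemma}\label{l1}
Let $\psi$ be c\`adl\`ag on $[0,T]$, $T<\infty$, and put $\psi_\epsilon(t):=\psi(t)-\epsilon t$.
\begin{enumerate}[(i)]
\item For all but countably many $\epsilon>0$, the function $\psi_\epsilon$ has a unique maximizer and its zero set is Lebesgue null.
\item $\sargmax\psi_\epsilon\rightarrow\sargmax\psi$ as $\epsilon\downarrow0$.
\item If $\psi$ has a unique maximizer, then any maximizers of $\psi$ over the grids $\{jT/n:0\leq j\leq n\}$ converge to it as $n\rightarrow\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0\leq\epsilon<\epsilon'$ and let $t$ and $t'$ be maximizers of $\psi_\epsilon$ and $\psi_{\epsilon'}$. Adding the inequalities $\psi^*_\epsilon(t)\geq\psi^*_\epsilon(t')$ and $\psi^*_{\epsilon'}(t')\geq\psi^*_{\epsilon'}(t)$ gives $t'\leq t$. Hence the open intervals $(\sargmax\psi_\epsilon,\largmax\psi_\epsilon)$ are pairwise disjoint. So are the sets $\{t>0:\psi_\epsilon(t)=0\}$, and (i) follows.

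The same comparison shows that $t_\epsilon:=\sargmax\psi_\epsilon$ increases to some $t_*\leq\sargmax\psi$ as $\epsilon\downarrow0$. Since $\psi^*(t_\epsilon)\geq\sup\psi-\epsilon T$, upper semicontinuity implies that $t_*$ is a maximizer of $\psi$. This proves (ii).

Finally, $\psi$ is right-continuous and $T$ belongs to every grid, so the maxima over the grids converge to $\sup\psi$. By upper semicontinuity, every limit point of the grid maximizers is a maximizer of $\psi$. This proves (iii).
\end{proof}

\begin{lemma}\label{l2}
Let $X$ be a L\'evy process and $T<\infty$. There are random walks $S^{(k)}$ and integers $n_k\rightarrow\infty$ such that $T\tau_{n_k}(S^{(k)})/n_k\rightarrow\sigma_T$ in probability. Moreover, $\sigma_T$ has the same law as $O_T:=\int_0^T\ind{X(t)>0}\,dt$.
\end{lemma}
\begin{proof}
By Fubini's theorem, for almost every $\epsilon>0$ the process $X_\epsilon(t):=X(t)-\epsilon t$ has both properties in Lemma \ref{l1}(i) with probability one. Fix such an $\epsilon$ and consider the random walks $(X_\epsilon(jT/n))_{j\geq0}$. By Lemma \ref{l1}(iii), $T\tau_n/n\rightarrow\sargmax X_\epsilon$ almost surely. The function $t\mapsto\ind{X_\epsilon(t)>0}$ is continuous almost everywhere, hence Riemann integrable, so also $TA_n/n\rightarrow\int_0^T\ind{X_\epsilon(t)>0}\,dt$. As $\epsilon\downarrow0$ these two limits converge to $\sigma_T$ and $O_T$, by Lemma \ref{l1}(ii) and monotone convergence. A diagonal argument gives the first claim, and the equality in law of $\tau_n$ and $A_n$ gives the second.
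\end{proof}

\noindent{\bf Remark:} The second claim is classical; see Chapter VI of \cite{be96}. We have included the argument to make clear that it covers processes with many maximizers.

\subsection{Conjugate pairs}\label{s2s2}
The only property of random walks that we need is contained in the next definition.

\begin{defn}[Conjugate Pair]
Two nonnegative, nonincreasing sequences $(p_j)_{j\geq0}$ and $(q_j)_{j\geq0}$ with $p_0=q_0=1$ form a conjugate pair if
\begin{equation}\label{econv}
\sum_{j=0}^m p_jq_{m-j}=1\qquad\textrm{for all }m\geq0.
\end{equation}
\end{defn}

In particular $p_1+q_1=1$. The following fact is well known (Section XII.8 of \cite{feller}).

\begin{lemma}\label{l3}
For any random walk, the sequences
\[ p_j:=\p{S_1>0,\ldots,S_j>0},\qquad q_j:=\p{S_1\leq0,\ldots,S_j\leq0} \]
form a conjugate pair, and $\p{\tau_n=j}=p_jq_{n-j}$ for $0\leq j\leq n$.
\end{lemma}
\begin{proof}
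We have $\tau_n=j$ if and only if $S_j>S_i$ for all $i<j$ and $S_i\leq S_j$ for all $j<i\leq n$. These two events are independent. The second has probability $q_{n-j}$, and reversing the order of the first $j$ increments shows that the first has probability $p_j$. Summing over $j$ gives (\ref{econv}).
\end{proof}

\subsection{A pointwise inequality}\label{s2s3}
Fix integers $1\leq a<b$ and a number $x\in(0,1)$. Put $J:=\{a,\ldots,b-1\}$, $h:=b-a$ and $\mu:=x/(1-x)$. For integers $m\geq0$ define
\[ c_m:=\#\{j\in J:\ j<m\},\qquad w_m:=x^{(a-m)_+}-x^{(b-m)_+}. \]
Thus $w_m=\p{m+\Gamma\in J}$, where $\Gamma$ is geometric with $\p{\Gamma\geq j}=x^j$ for $j\geq 0$. Note that $w_0=x^a-x^b$, that $w_m=x^{-m}w_0$ for $m\leq a$, and that $w_m=0$ exactly when $m\geq b$. Considering separately $m<a$, $m\in J$ and $m\geq b$ we find
\begin{equation}\label{erec}
w_m=xw_{m+1}+(1-x)\ind{m\in J},\qquad\textrm{that is,}\qquad\mu(w_m-w_{m+1})=\ind{m\in J}-w_m.
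\end{equation}
For $l,r\in\{0,\ldots,b\}$ let
\begin{equation}\label{eF}
F(l,r):=\frac{\mu}{w_0}(w_0-w_l)(w_0-w_r)+\sum_{s=0}^{l-1}(w_s-w_{s+r}).
\end{equation}

\begin{lemma}\label{l4}
For all $l,r\in\{0,\ldots,b\}$ we have
\begin{equation}\label{eF2}
F(l,r)=c_l+c_r-h+\frac{\mu\,w_lw_r}{w_0}+\sum_{s\geq l+r}w_s
\end{equation}
and
\begin{equation}\label{epoint}
F(l,r)\geq(c_l+c_r-h)_+.
\end{equation}
\end{lemma}
\begin{proof}
Summing (\ref{erec}) gives $\sum_{s<m}w_s=c_m-\mu(w_0-w_m)$, and in particular $\sum_{s\geq0}w_s=h-\mu w_0$. Therefore
\begin{eqnarray*}
\sum_{s=0}^{l-1}(w_s-w_{s+r})&=&\sum_{s<l}w_s+\sum_{s<r}w_s-\sum_{s\geq0}w_s+\sum_{s\geq l+r}w_s\\
&=&c_l+c_r-h-\mu(w_0-w_l-w_r)+\sum_{s\geq l+r}w_s.
\end{eqnarray*}
The first term in (\ref{eF}) equals $\mu(w_0-w_l-w_r)+\mu w_lw_r/w_0$, and (\ref{eF2}) follows. In particular $F(l,r)\geq c_l+c_r-h$.

It remains to show that $F(l,r)\geq0$. Fix $r$ and put $\kappa:=w_r/w_0$. By (\ref{eF}) and (\ref{erec}), for $0\leq s<b$,
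\[ D_s:=F(s+1,r)-F(s,r)=(1-\kappa)\ind{s\in J}+\kappa w_s-w_{s+r}. \]
If $s<a$, then $D_s=x^{-s}w_r-w_{s+r}$. This is nonnegative, because $w_m\geq xw_{m+1}$ for every $m$. If $s\in J$, then $w_s=1-x^{b-s}$ and $w_{s+r}=1-x^{(b-s-r)_+}$, so
\[ D_s=x^{b-s}\left(x^{-\min\{r,\,b-s\}}-\kappa\right). \]
The expression in parentheses is nonincreasing in $s$. Hence, once one of $D_0,\ldots,D_{b-1}$ is negative, all the later ones are negative. It follows that $F(\cdot,r)$ takes its minimum at $0$ or at $b$. But $F(0,r)=0$ by (\ref{eF}), and $F(b,r)=c_r\geq0$ by (\ref{eF2}).
\end{proof}

\section{An anti-concentration inequality for the sargmax functional}\label{s3}
We first prove a deterministic statement. Observe that, by (\ref{ePhi}), $x^a-x^b\leq\Phi(a/b)$ for $x\in[0,1]$, with equality only at $x_*:=(a/b)^{1/(b-a)}$.

\begin{thm}\label{t1}
Let $(p,q)$ be a conjugate pair and let $1\leq a<b$ be integers. Then
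\[ I:=\sum_{j=a}^{b-1}p_j\,q_{a+b-1-j}\leq\Phi(a/b). \]
Equality holds if and only if, possibly after interchanging $p$ and $q$,
\begin{equation}\label{eext}
p_j=x_*^j\quad\textrm{and}\quad q_j=1-x_*\qquad\textrm{for }1\leq j<b.
\end{equation}
\end{thm}
\begin{proof}
The sum $I$ is symmetric in $p$ and $q$, and all the indices in it belong to $J$. We may assume that $I>0$, so that $p_1\geq p_a>0$ and $q_1\geq q_a>0$.

Since the sequences are nonincreasing, there are independent random variables $L$ and $R$ with values in $\{1,\ldots,b\}$ such that $\p{L>j}=p_j$ and $\p{R>j}=q_j$ for $0\leq j<b$. Then $I$ is the expected number of $j\in J$ that satisfy both $j<L$ and $a+b-1-j<R$. The first condition selects the $c_L$ smallest elements of $J$, and the second selects the $c_R$ largest ones. Hence
\[ I=\e{(c_L+c_R-h)_+}. \]

Let $x\in(0,1)$. As $w_m=0$ for $m\geq b$, (\ref{econv}) gives
\begin{eqnarray*}
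\e{\sum_{s=0}^{L-1}(w_s-w_{s+R})}&=&\e{\sum_{s=0}^{L-1}\sum_{t=0}^{R-1}(w_{s+t}-w_{s+t+1})}\\
&=&\sum_{m=0}^{b-1}(w_m-w_{m+1})\sum_{s=0}^mp_sq_{m-s}\ =\ w_0.
\end{eqnarray*}
Taking expectations in (\ref{epoint}) and using independence, we obtain
\begin{equation}\label{ekey}
I\leq\e{F(L,R)}=x^a-x^b+\frac{\mu}{w_0}\big(w_0-\e{w_L}\big)\big(w_0-\e{w_R}\big).
\end{equation}

We now choose $x$. The function $G(x):=\e{w_L}/w_0$ is continuous on $(0,1)$. Since $w_1=w_0/x$ and $\p{L=1}=1-p_1=q_1>0$, we have $G(x)\geq q_1/x\rightarrow\infty$ as $x\downarrow0$. As $x\uparrow1$,
\[ \frac{w_m}{w_0}\longrightarrow\frac{(b-m)_+-(a-m)_+}{h}=1-\frac{c_m}{h}, \]
so $G(x)\rightarrow1-\e{c_L}/h\leq1-p_a/h<1$. Therefore $G(x)=1$ for some $x\in(0,1)$. For this $x$ the last term in (\ref{ekey}) vanishes, and $I\leq x^a-x^b\leq\Phi(a/b)$.

We turn to the case of equality. If (\ref{eext}) holds, then $I=x_*^a-x_*^b=\Phi(a/b)$. Conversely, suppose that $I=\Phi(a/b)$. Put $\alpha_m:=p_{m-1}-p_m\geq 0$ and $\beta_m:=q_{m-1}-q_m\geq 0$ for $m\geq1$. In terms of generating functions, (\ref{econv}) says that $(1-\sum\alpha_mz^m)(1-\sum\beta_mz^m)=1-z$. Thus
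\[ \alpha_m+\beta_m=\sum_{i=1}^{m-1}\alpha_i\beta_{m-i}\geq(\alpha_{m-1}\beta_1)\lor(\alpha_1\beta_{m-1})\qquad\textrm{for }m\geq2. \]
As $\alpha_1=q_1$ and $\beta_1=p_1$ are positive, induction shows that $\alpha_m+\beta_m>0$ for all $m$. Interchanging $p$ and $q$ if necessary, we may assume that $\p{L=b-1}=\alpha_{b-1}>0$. Choose $x$ with $G(x)=1$. Then (\ref{epoint}) must be an equality at $(b-1,r)$ whenever $\p{R=r}>0$. By (\ref{eF2}), since $c_{b-1}=h-1$ and $w_{b-1}=1-x$,
\[ F(b-1,r)-(c_{b-1}+c_r-h)_+=\left\{\begin{array}{cl}x^{1-r}-1&\textrm{ if }1\leq r\leq a,\\ xw_r/w_0&\textrm{ if }a<r\leq b.\end{array}\right. \]
This is positive for $2\leq r<b$. Hence $R$ takes none of these values, that is, $q_1=\cdots=q_{b-1}=1-p_1$. Now (\ref{econv}) and induction give $p_j=p_1^j$ for $j<b$. So $I=p_1^a-p_1^b$, which forces $p_1=x_*$.
\end{proof}

We can now answer the question of the Introduction in discrete time. The function $B_T(a,b)$ is continuous in its three arguments. It is unchanged when they are all multiplied by the same constant, and when $(a,b)$ is replaced by $(T-b,T-a)$. It equals $\Phi(a/b)$ when $a+b\leq T$, and we set $B_\infty(a,b):=\Phi(a/b)$.

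\begin{thm}\label{t2}
Let $1\leq a<b\leq n$ be integers. For every random walk,
\[ \p{a\leq\tau_n<b}\leq B_{n+1}(a,b). \]
Equality holds for some random walk whose increments take two values. In particular, for $0<k<n$ and $m:=k\land(n-k)$, the largest possible value of $\p{\tau_n=k}$ is $m^m/(m+1)^{m+1}$.
\end{thm}
\begin{proof}
Suppose first that $a+b\leq n+1$. Then $q_{n-j}\leq q_{a+b-1-j}$ for $j\in J$, and the inequality follows from Lemma \ref{l3} and Theorem \ref{t1}. For equality, let the increments be $1$ with probability $x_*$ and $-n$ otherwise. This walk cannot recover from a downward step by time $n$. Its unique maximizer is therefore $\Gamma\land n$, where $\Gamma$ is the number of initial upward steps, and $\p{a\leq\tau_n<b}=x_*^a-x_*^b$.

If $a+b>n+1$, put $a':=n+1-b$ and $b':=n+1-a$. Then $1\leq a'<b'\leq n$, $a'+b'<n+1$ and $\p{a\leq\tau_n<b}=\sum_{i=a'}^{b'-1}q_ip_{n-i}$. The previous argument, applied to the pair $(q,p)$, bounds this by $\Phi(a'/b')=B_{n+1}(a,b)$. If $S$ is the extremal walk for $(a',b')$, then $(S_{n-j}-S_n)_{0\leq j\leq n}$, which has the law of $-S$, is extremal for $(a,b)$. The last claim is the case $a=k$, $b=k+1$.
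\end{proof}

\noindent{\bf Remark:} If a walk drifts to $-\infty$, its smallest maximizer $\tau_\infty$ over all $j\geq0$ is a sum of a geometric number of i.i.d.\ ladder epochs. Such sums are ``new worse than used'' by \cite{br90}, so $\p{\tau_\infty\geq ka}\geq\p{\tau_\infty\geq a}^k$ for integers $k\geq2$. This already gives $\p{a\leq\tau_\infty<ka}\leq\Phi(1/k)$. The argument does not yield the sharp bound for finite horizons or for short intervals. The walk with increments $1$ and $-n$ also serves as a worst case in a prophet inequality of \cite{kln26}.

\begin{thm}\label{t3}
Let $0<a<b<T\leq\infty$.
\begin{enumerate}[(i)]
\item For every L\'evy process, $\p{a\leq\sigma_T\leq b}\leq B_T(a,b)$.
\item The supremum of $\p{a\leq\sigma_T\leq b}$ over compound Poisson processes equals $B_T(a,b)$. If $T<\infty$, this value is attained by a multiple of a Poisson process plus a drift.
\item For every L\'evy process, the law of $\sigma_T$ is absolutely continuous on $(0,T)$, with a density that satisfies (\ref{edens}). If $T<\infty$, then for each $t\in(0,T)$ there is a L\'evy process for which this density is continuous and (\ref{edens}) is an equality at $t$.
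\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $T<\infty$. By Lemma \ref{l2}, the portmanteau theorem and Theorem \ref{t2},
\[ \p{a<\sigma_T<b}\leq\lim_{k\rightarrow\infty}B_{n_k+1}\big(\lfloor n_ka/T\rfloor+1,\lceil n_kb/T\rceil\big)=B_T(a,b). \]
Applying this to slightly larger intervals and using the continuity of $B_T$ gives the bound for $[a,b]$. For $T=\infty$, note that $\sigma_\infty\in[a,b]$ implies $\sigma_{a+b}=\sigma_\infty$.

(ii) Suppose that $a+b\leq T$. Let $N$ be a Poisson process of rate $\lambda:=\log(b/a)/(b-a)$ and let $E$ be its first jump time. Then
\[ \p{a\leq E\land T\leq b}=e^{-\lambda a}-e^{-\lambda b}=\Phi(a/b). \]
If $T<\infty$, then $E\land T$ is the unique maximizer of $t-TN(t)$ on $[0,T]$, so the bound is attained.

Next let $N'$ be an independent Poisson process of rate one, and consider the compound Poisson process $X(t):=N'(mt)/m-MN(t)$. It is nondecreasing before time $E$, when it drops by $M$. The variable $\sup_{t\geq0}\{X(E+t)-X(E)\}$ is nonincreasing in $M$, and is finite for $M>1/\lambda$ by the law of large numbers. Hence, almost surely for all large $M$, the maximizers of $X$ form the interval between the last jump of $N'(m\,\cdot)$ before $E\land T$ (or $0$, if there is none) and $E\land T$. This holds for finite and infinite $T$. The length of this interval tends to zero in probability as $m\rightarrow\infty$. So $\p{a\leq\sigma_T\leq b}$ can be made arbitrarily close to $\Phi(a/b)$.

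If $a+b>T$, we use the negatives of the processes constructed for $(T-b,T-a)$. Indeed, on $[0,T]$ the process $-X$ has the law of $t\mapsto X((T-t)-)-X(T)$, whose maximizers are the mirror images of those of $X$.

(iii) Let $s$ be the argument of $\Phi$ in the definition of $B_T(a,b)$. Then $1-s=(b-a)/\min\{b,T-a\}$, so (i) reads
\[ \frac{\p{a\leq\sigma_T\leq b}}{b-a}\leq\frac{s^{s/(1-s)}}{\min\{b,T-a\}}. \]
Thus the distribution function of $\sigma_T$ is locally Lipschitz on $(0,T)$. As $a,b\rightarrow t$ we have $s\rightarrow1$ and $s^{s/(1-s)}\rightarrow1/e$, which gives (\ref{edens}). For $t\leq T/2$ and $\lambda=1/t$, the density of $E\land T$ at $t$ is $1/(et)$. For $t>T/2$ we take the mirror image.
\end{proof}

\noindent{\bf Remark:} By time reversal and the symmetry of $B_T$, the same bounds hold for the largest maximizer. Intervals containing $0$, or the right endpoint of a finite horizon, have been left out because a monotone process gives them probability one.

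\section{On the necessity of the assumptions}\label{s4}
The increments must be stationary, since a deterministic function has independent increments and can have its maximum anywhere.

They must also be independent. Let $0<c<T$, let $V$ be uniform on $[0,c)$ and put $X(t):=\cos(2\pi(t-V)/c)$. This process is stationary, and its smallest maximizer on $[0,T]$ is $V$. The density of $V$ equals $1/c$ on $[0,c)$, in violation of (\ref{edens}). For $c=2T/3$ the middle third has probability $1/2$. Nor can independence be weakened to exchangeability: the maximizer of a Brownian bridge is uniformly distributed, and falls in the middle third with probability $1/3$.

Finally, the monotonicity of the two sequences is essential in Theorem \ref{t1}. For a random walk one has the classical formulas
\[ \sum_{j\geq0}p_jz^j=\exp\Big(\sum_{j\geq1}\frac{\rho_j}{j}z^j\Big),\qquad\sum_{j\geq0}q_jz^j=\exp\Big(\sum_{j\geq1}\frac{1-\rho_j}{j}z^j\Big), \]
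where $\rho_j=\p{S_j>0}$; see Section XII.7 of \cite{feller}. Any numbers $\rho_j\in[0,1]$ define in this way two nonnegative sequences that satisfy (\ref{econv}). However, taking $\rho_2=1$ and $\rho_j=0$ for $j\neq2$ gives $p_2q_2=1/4>4/27=\Phi(2/3)$. So our inequality is not a consequence of these formulas alone.

\section{Applications}\label{s5}
\subsection{Change-point regression}\label{s5s1}
Let $(Y_i,Z_i)$, $1\leq i\leq n$, be i.i.d., where $Z_i$ is a continuous random variable. Suppose that the conditional law of $Y_i$ given $Z_i$ is $P_-$ if $Z_i\leq\zeta_0$ and $P_+$ if $Z_i>\zeta_0$, for some $\zeta_0$ in a compact interval $[z_1,z_2]$. For a fixed real-valued measurable function $g$ consider the estimator
\[ \hat\zeta_n:=\sargmax_{\zeta\in[z_1,z_2]}\ \sum_{i=1}^ng(Y_i)\ind{Z_i\leq\zeta}. \]
This covers M-estimators of the change-point with given regression levels. For instance, least squares with levels $\alpha$ and $\beta$ corresponds to $g(y)=(y-\beta)^2-(y-\alpha)^2$. Let $K_n:=\#\{i:\zeta_0<Z_i\leq\hat\zeta_n\}$ be the number of observations that are wrongly assigned to the left regime, and let $N_n:=\#\{i:\zeta_0<Z_i\leq z_2\}$.

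\begin{cor}\label{c1}
Let $1\leq a<b$ be integers. On the event $\{N_n\geq a+b-1\}$,
\[ \p{a\leq K_n<b\ |\ Z_1,\ldots,Z_n}\leq\Phi(a/b). \]
For some choice of $P_-$, $P_+$ and $g$ this is an equality.
\end{cor}
\begin{proof}
Given the covariates, the variables $g(Y_i)$ with $Z_i>\zeta_0$, listed in increasing order of $Z_i$, are the increments of a random walk. If $K_n=j$ with $a\leq j<b$, then $\tau_{a+b-1}=j$ for this walk, and Theorem \ref{t2} applies. For equality, let $P_-$ be the point mass at $1$, let $P_+$ be the Bernoulli law with mean $x_*$, and put $g(1)=1$, $g(0)=-n$. The criterion is then nondecreasing on $[z_1,\zeta_0]$, and $K_n$ is the minimum of $N_n$ and the number of initial ones to the right of $\zeta_0$.
\end{proof}

There is also an asymptotic statement, which allows other parameters to be estimated. In the regression and Cox models treated in Section 5 of \cite{ss11}, the error of the change-point estimator, multiplied by $n$, converges in law to the smallest maximizer of a two-sided compound Poisson process. The law of this maximizer depends on the whole jump distribution, which is unknown in practice. The following bounds do not.

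\begin{cor}\label{c2}
Let $Q$ be a two-sided compound Poisson process with $Q(t)\rightarrow-\infty$ as $|t|\rightarrow\infty$, and let $\sigma:=\sargmax_{\mathbb{R}}Q$. For $0<a<b$,
\[ \p{a\leq\sigma\leq b}\leq\Phi(a/b)\qquad\textrm{and}\qquad\p{-b\leq\sigma\leq-a}\leq\Phi(a/b). \]
The density of $\sigma$ at $t\neq0$ is at most $1/(e|t|)$.
\end{cor}
\begin{proof}
Put $T:=a+b$. If $\sigma$ lies in $[a,b]$ or in $[-b,-a]$, then it is also the smallest maximizer of $Q$ over $[0,T]$ or $[-T,0]$, respectively. On each of these intervals $Q$ has independent and stationary increments, so Theorem \ref{t3}(i) applies. The density bound follows as in the proof of Theorem \ref{t3}(iii).
\end{proof}

For example, the limiting error falls between $a$ and $2a$ with probability at most $1/4$, whatever the value of $a$ and whatever the model. The constants cannot be improved. To see this for the first bound, take the processes in the proof of Theorem \ref{t3}(ii) to the right of zero, and any nondecreasing compound Poisson process to the left. The second bound is handled by reflection.

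\subsection{Perturbations of a process with an interval of maximizers}\label{s5s2}
We return to the problem that motivated this paper. Let $\Psi$ be a c\`adl\`ag process on $\mathbb{R}$. Assume that there are finite random variables $\xi_1<\xi_2$ and $\gamma>0$ such that $\Psi=\sup\Psi$ on $[\xi_1,\xi_2)$ and $\Psi\leq\sup\Psi-\gamma$ elsewhere. Write $\ell:=\xi_2-\xi_1$. Let $W_n$ be c\`adl\`ag processes on $\mathbb{R}$ with independent and stationary increments, independent of $\Psi$. Suppose that $\delta_n:=\sup_{|t|\leq C_n}|W_n(t)|\rightarrow0$ in probability for some $C_n\rightarrow\infty$. The relative position of the perturbed maximizer is
\[ U_n:=\frac{1}{\ell}\left(\sargmax_{[-C_n,C_n]}\{\Psi+W_n\}-\xi_1\right). \]

For the second part of the next theorem we will need the following condition:
\begin{equation}\label{ecm}
\ell\textrm{ has a density }\varphi\textrm{ such that }t^{-2}\varphi(t)\textrm{ is completely monotone.}
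\end{equation}
It holds for exponential laws. It holds for the convolution of two exponential laws with rates $\lambda_1$ and $\lambda_2$, whose density is $\lambda_1\lambda_2\,t\int_0^1e^{-(u\lambda_1+(1-u)\lambda_2)t}du$. It is also preserved by finite mixtures. Hence it holds when $\Psi$ is a two-sided compound Poisson process with independent halves and continuous jump laws that tends to $-\infty$ in both directions. Indeed, the jump sizes alone determine which flat stretch is the highest, and they are independent of the lengths of the stretches.

\begin{thm}\label{t4}
The sequence $(U_n)$ is tight, and each of its subsequential limits in law $U$ takes values in $[0,1]$. Moreover:
\begin{enumerate}[(i)]
\item $\p{u\leq U\leq v}\leq B_1(u,v)$ for $0<u<v<1$. In particular $U$ has no atoms in $(0,1)$.
\item If (\ref{ecm}) holds, then $\e{(U-\frac12)^2}\geq\frac18$, with equality when the $W_n$ are nonzero multiples of a Brownian motion.
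\end{enumerate}
\end{thm}
\begin{proof}
Let $V_n:=(\sargmax_{[\xi_1,\xi_2]}W_n-\xi_1)/\ell\in[0,1]$. By independence, $W_n$ is almost surely continuous at $\xi_1$ and $\xi_2$. If $[\xi_1,\xi_2]\subset(-C_n,C_n)$ and $2\delta_n<\gamma$, then $(\Psi+W_n)^*$ equals $\sup\Psi+W_n^*$ on $[\xi_1,\xi_2]$, and is less than $\sup\Psi-\delta_n$ on the rest of $[-C_n,C_n]$. Thus $\p{U_n\neq V_n}\rightarrow0$, which proves the first assertion.

Conditioning on $\Psi$ and applying Theorem \ref{t3} gives $\p{u\leq V_n\leq v}\leq B_1(u,v)$. This passes to the limit, first for open intervals and then, by continuity of $B_1$, for closed ones. So (i) holds.

For (ii) it suffices to show that $\e{(V_n-\frac12)^2}\geq\frac18$ for each $n$. Let $X(t):=W_n(t)-W_n(0)$ and $r(t):=\p{X(t)>0}-\frac12$. For real $y$ and $z$, let $d(y,z):=|\ind{y>0}-\ind{z>0}|$. By Lemma \ref{l2},
\[ \e{\sigma_T(T-\sigma_T)}=\e{O_T(T-O_T)}=\iint_{s,t>0,\ s+t<T}\e{d\big(X(s),X(s)+X'(t)\big)}ds\,dt, \]
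where $X'$ is an independent copy of $X$. A check of the possible signs shows that $d(y,y+z)+d(z,y+z)=d(y,z)$. Symmetrizing in $s$ and $t$, we may therefore replace the integrand by $\frac12\e{d(X(s),X'(t))}=\frac14-r(s)r(t)$. Consequently,
\begin{equation}\label{emom}
\e{\Big(\frac{\sigma_T}{T}-\frac12\Big)^2}=\frac18+\frac{1}{T^2}\iint_{s,t>0,\ s+t<T}r(s)r(t)\,ds\,dt.
\end{equation}
By Bernstein's theorem, $T^{-2}\varphi(T)=\int e^{-\lambda T}\nu(d\lambda)$ for a positive measure $\nu$ on $[0,\infty)$, and $\nu(\{0\})=0$ because $\varphi$ is integrable. We integrate (\ref{emom}) against $\varphi(T)\,dT$. Fubini's theorem applies since $r$ is bounded, and we get
\[ \e{\Big(V_n-\frac12\Big)^2}=\frac18+\int_{(0,\infty)}\left(\int_0^\infty e^{-\lambda t}r(t)\,dt\right)^2\frac{\nu(d\lambda)}{\lambda}\ \geq\ \frac18. \]
For Brownian motion $r=0$, and equality holds.
\end{proof}

In the example of Section 4 of \cite{ss11}, the maximizing interval is $[T_{-1},T_1]$, where $-T_{-1}$ and $T_1$ are i.i.d.\ exponential, and the perturbation moves the smallest maximizer to $T_{-1}/2$. The relative position is then uniform on $(0,\frac12)$, and lies in $[\frac13,\frac23]$ with probability $\frac13>\frac14$. By Theorem \ref{t4}(i), no sequence of independent L\'evy perturbations can reproduce this law, even in the limit.

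\medskip
\noindent{\bf Remark:} Identity (\ref{emom}) also follows from the formulas for the moments of occupation times in \cite{adp24}. The two parts of Theorem \ref{t4} have different extremal processes. When $\ell$ is deterministic, (i) is attained by small multiples of the processes in Theorem \ref{t3}(ii), and the conclusion of (ii) is false: for $U=E\land1$ with $E$ exponential of rate $2$, we have $\e{(U-\frac12)^2}=\frac14-e^{-2}<\frac18$. We do not claim that (i) is sharp when $\ell$ is random.

\subsection{Persistence probabilities and occupation times}\label{s5s3}
Monotonicity and (\ref{econv}) immediately give $p_kq_k\leq1/(k+1)$. The case $a=k$, $b=k+1$ of Theorem \ref{t1} replaces this by the sharp inequality
\[ \p{S_1>0,\ldots,S_k>0}\cdot\p{S_1\leq0,\ldots,S_k\leq0}\leq\frac{k^k}{(k+1)^{k+1}}, \]
valid for every random walk and every $k\geq1$. The right-hand side is asymptotic to $1/(ek)$. For comparison, when the increments are symmetric and continuous, the left-hand side equals $\binom{2k}{k}^24^{-2k}\sim1/(\pi k)$.

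Since $A_n$ has the law of $\tau_n$, and $O_T$ has the law of $\sigma_T$ for $T<\infty$, Theorems \ref{t2} and \ref{t3} also give the largest probability with which the time spent above zero can fall in a given interval. In particular, for every L\'evy process $X$,
\[ \p{\frac13\leq\int_0^1\ind{X(t)>0}\,dt\leq\frac23}\leq\frac14, \]
and equality holds for $X(t)=t-N(t)$, where $N$ is a Poisson process of rate $3\log2$.

\begin{thebibliography}{99}
\bibitem[Aurzada et~al.(2024)]{adp24}
Aurzada, F., D\"oring, L., and Pitters, H.~H. (2024). Occupation times and areas derived from random sampling. arXiv:2406.09886.

\bibitem[Bertoin(1996)]{be96}
Bertoin, J. (1996). {\em L\'evy Processes}. Cambridge University Press, Cambridge.

\bibitem[Brown(1990)]{br90}
Brown, M. (1990). Error bounds for exponential approximations of geometric convolutions. {\em Ann. Probab.}, 18:1388--1402.

\bibitem[Chaumont(2013)]{ch13}
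Chaumont, L. (2013). On the law of the supremum of L\'evy processes. {\em Ann. Probab.}, 41:1191--1217.

\bibitem[Feller(1971)]{feller}
Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, second edition. Wiley, New York.

\bibitem[Ferger(2004)]{fe04}
Ferger, D. (2004). A continuous mapping theorem for the argmax-functional in the non-unique case. {\em Statist. Neerlandica}, 58:83--96.

\bibitem[Ferger and Rosar(2025)]{fr25}
Ferger, D. and Rosar, N. (2025). Extended Argmin-theorems for multiple nets of multivariate c\`adl\`ag stochastic processes. arXiv:2512.06375.

\bibitem[I\v{l}kovi\v{c} and Yan(2026)]{iy26}
I\v{l}kovi\v{c}, D. and Yan, J. (2026). Extremal persistence probabilities of exchangeable sign-invariant random variables. arXiv:2609.05586.

\bibitem[Kleer et~al.(2026)]{kln26}
Kleer, P., van Leeuwaarden, J., and Noordenbos, D. (2026). Sample-based prophet inequalities for random walks. arXiv:2609.26017.

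\bibitem[Samorodnitsky and Shen(2013)]{sash13}
Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? {\em Ann. Probab.}, 41:3494--3517.

\bibitem[Seijo and Sen(2011)]{ss11}
Seijo, E. and Sen, B. (2011). A continuous mapping theorem for the smallest argmax functional. {\em Electron. J. Stat.}, 5:421--439. arXiv:1105.1320.

\bibitem[Shen(2016a)]{sh16a}
Shen, Y. (2016a). Random locations, ordered random sets and stationarity. {\em Stochastic Process. Appl.}, 126:906--929.

\bibitem[Shen(2016b)]{sh16b}
Shen, Y. (2016b). Location of the path supremum for self-similar processes with stationary increments. arXiv:1604.04645.

\bibitem[Sparre~Andersen(1953)]{sa53}
Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. {\em Math. Scand.}, 1:263--285.
\end{thebibliography}

\end{document}
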